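# CRITICAL SLOWING DOWN OF NONREVERSIBLE LATTICE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

Let $\pi$ be the Gibbs density of a scalar field on a large periodic lattice of even side $L$ in dimension $d\ge2$. To the Langevin diffusion for $\pi$ we add a smooth drift of fixed finite range and polynomial growth that preserves $\pi$. The drift may be nonlinear and need not be translation invariant. For the $\varphi^4$ model, at every temperature if $d=2$ and at or above the critical temperature if $d\ge3$, a drift of size $K$ shortens the $L^2$ relaxation time $\tau$ by at most a factor $C(1+K^2)\log^C(L+\tau)$. For bounded $K$ the dynamic critical exponent is therefore that of the reversible diffusion, and it is at least $2$. For the Gaussian free field of mass $\mu\le1$, the shortest relaxation time over drifts of range $r\geq 2$ and root mean square size $K\le1/\mu$ is of order $\mu^{-2}/(1+K^2)$, and a linear drift attains this order. The proofs rest on a rigidity theorem. For a confining polynomial potential of degree at least four, each component of such a drift has conditional mean zero given the field outside a fixed cube. For the free field the same is true after a linear transport term is subtracted.

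## 1. Introduction.

Near a critical point, the relaxation time of the usual samplers of a lattice field grows like a power $L^z$ of the side of the lattice. Hwang, Hwang-Ma and Sheu (1993) proposed to speed up the Langevin diffusion by adding a drift that preserves its equilibrium. For a Gaussian law on $\mathbb R^m$ with inverse covariance $-D$, they found that the optimal exponent among linear drifts is $m^{-1}\operatorname{tr}D$. For the planar lattice Laplacian this number does not depend on the size of the lattice, which suggested to them that critical slowing down might be avoidable. They also asked whether nonlinear drifts do better, and what the optimal rate is for non-Gaussian laws.

Their optimal drifts are built from the eigenvectors of $D$. Their practical examples instead combine neighboring components of the gradient. We treat the three questions for drifts that are local, as in these examples.

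The linear theory was completed by Lelièvre, Nier and Pavliotis (2013) and Wu, Hwang and Chu (2014). Hwang, Hwang-Ma and Sheu (2005) showed that an added drift never decreases the spectral gap. In a fixed dimension, unrestricted nonlinear drifts can give arbitrarily fast convergence [Damak, Franke and Yaakoubi (2020), Feng, Li, Liu and Xu (2026)]. These results do not say what a local drift can do as the lattice grows.

Renormalization arguments predict that the dynamics of a nonconserved scalar field is insensitive to a loss of detailed balance [Grinstein, Jayaprakash and He (1985), Täuber, Akkineni and Santos (2002)]. The closest rigorous result known to us is that of Masaoka, Soejima and Watanabe (2024). They prove $z\ge2$ for local Markov chains of critical systems with finitely many spin values, assuming detailed balance.

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$, and $m=L^d$. Let $\pi$ have density proportional to $e^{-U}$ on $\mathbb R^{\mathbb T}$, where

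$$U(x)=\sum_iV(x_i)+\frac12\sum_{\{i,j\}:\,i\sim j}(x_i-x_j)^2 .$$

Here $V$ is a polynomial of even degree with positive leading coefficient. We consider

$$dX(t)=\big(-\nabla U+c\big)(X(t))\,dt+\sqrt2\,dW(t).\tag{1.1}$$

Let $B_r(i)$ be the cube of radius $r$ about $i$, and put $\partial_i^*=-\partial_i+\partial_iU$. Let $\mathcal A$ denote the smooth functions of finitely many coordinates that, together with all their derivatives, grow at most polynomially. We call $c$ a *local drift of range* $r\ge1$ if each $c_i\in\mathcal A$ depends only on the coordinates in $B_r(i)$, and

$$\sum_i\partial_i^*c_i=0.\tag{1.2}$$

Condition (1.2) says that $\pi$ is the equilibrium of (1.1). Throughout, $L$ is even and $L\ge12r$. With $P_t$ the semigroup of (1.1) and $\|\cdot\|$ the norm of $L^2(\pi)$, the relaxation time is

$$\tau(c)=\inf\Big\{t:\ \|P_tf\|\le e^{-1}\|f\|\ \text{ whenever }\textstyle\int f\,d\pi=0\Big\}.$$

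Section 2 contains general lower bounds. In Section 3 we take $V(x)=\mu^2x^2/2$ with $0<\mu\le1$. For $r\ge2$ and $K\le1/\mu$ we prove

$$\inf\Big\{\tau(c):\ c\text{ of range }r,\ \max_i\|c_i\|\le K\Big\}\asymp\frac{\mu^{-2}}{1+K^2}.\tag{1.3}$$

Thus nonlinear local drifts beat linear ones by at most a constant factor in this range.

In Section 4 we prove the rigidity theorem for every $V$ of degree at least four. It implies that $\tau(c)$ is at least a constant times the susceptibility divided by $1+\max_i\|c_i\|^2$.

Section 5 contains the main result, for $V(x)=\gamma x^4+ax^2$. Suppose that $d=2$, or that $a$ is at least its critical value $a_c$, and that

$$|c_i(x)|+|\partial_ic_i(x)|\le K\Big(1+\max_{j\in B_r(i)}|x_j|\Big)^k\quad\text{for all }i.\tag{1.4}$$

Then

$$\frac{\tau(0)}{C(1+K^2)\log^C(L+\tau(0))}\le\tau(c)\le\tau(0).\tag{1.5}$$

At $a=a_c$ this gives $\tau(c)\ge L^{2-o(1)}$ for bounded $K$.

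The difficulty is that (1.2) is a single global identity. If $c_i=\sum_j\partial_j^*S_{ij}$ for a bounded, skew symmetric matrix $S$ of finite range, the comparison follows from a sector inequality, as in Varadhan (1995). Other solutions of (1.2) correspond to conservation laws of the field, and these do occur in low dimensions. On the line there is the quadratic drift of Sasamoto and Spohn (2009). In the plane, the anisotropic KPZ nonlinearity, which is not of finite range once regularized, preserves the free field and makes it superdiffusive [Cannizzaro, Erhard and Toninelli (2023)]. Irreversible nearest neighbor flip rates preserving the Ising measure exist on the square lattice, though not on the cubic one [Godrèche (2013)].

The plane is therefore the delicate case, and our proof uses the form of $V$. It is related in spirit to the proof by Shiraishi (2019) that certain quantum spin chains have no nontrivial local conserved quantities. Here the spins are unbounded and the unknown drift is an arbitrary smooth function.

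Our bounds concern $\tau(c)$, not the asymptotic decay exponent, which disregards the prefactor. They also use the nondegenerate noise in (1.1). Kinetic samplers with friction tending to zero, for which see Eberle and Lörler (2024), are not covered.

## 2. Preliminaries for a general potential.

Constants $C,\theta>0$ may change from line to line. They depend only on $d,r,k$ and $V$, and in the Gaussian case they do not depend on $\mu\le1$.

Write $\mathcal L_c=-\sum_i\partial_i^*\partial_i+c\cdot\nabla$. Since $c$ is smooth and lies in $L^2(\pi)$, the diffusion does not explode, the adjoint of its generator extends $\mathcal L_{-c}$, and

$$\|P_tf\|^2+2\int_0^t\|\nabla P_sf\|^2ds\le\|f\|^2;\tag{2.1}$$

see Stannat (1999). If $\lambda$ is the spectral gap of $\mathcal L_0$, it follows that $\tau(c)\le\tau(0)=1/\lambda$.

**LEMMA 2.1.** *Let $f$ be smooth, with mean zero and $\|f\|=1$. Let $f$, $\nabla f$ and $\mathcal L_0f$ be square integrable against every polynomial times $\pi$. Suppose that for all $g\in H^1(\pi)$,*

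$$\Big|\int(c\cdot\nabla f)\,g\,d\pi\Big|\le A\|\nabla g\|+\varepsilon\|g\|.$$

*Then $1-e^{-1}\le(\|\nabla f\|+A)\sqrt{\tau(c)/2}+\varepsilon\tau(c)$.*

PROOF. We have

$$-\frac d{dt}\int fP_tf\,d\pi=\int\big(\nabla f\cdot\nabla P_tf+(c\cdot\nabla f)P_tf\big)\,d\pi\le(\|\nabla f\|+A)\|\nabla P_tf\|+\varepsilon .$$

Integrate up to $\tau(c)$, and use (2.1) and the Cauchy–Schwarz inequality. □

For a finite set of sites $\Lambda$, let $E_\Lambda$ be the conditional expectation given the coordinates *outside* $\Lambda$, and let $\operatorname{Cov}_\Lambda$ be the corresponding covariance. These are also defined on $\mathbb Z^d$ and on the cylinder $\mathbb Z\times(\mathbb Z/L\mathbb Z)^{d-1}$. We have $E_\Lambda\partial_i^*g=0$ for $i\in\Lambda$. If $j\notin\Lambda$, then

$$\partial_jE_\Lambda g=E_\Lambda\partial_jg+\operatorname{Cov}_\Lambda\Big(g,\sum_{i\in\Lambda,\,i\sim j}x_i\Big).\tag{2.2}$$

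A *layer* is a set of sites with a given first coordinate.

On $\mathbb Z^d$ or the cylinder, call $f\in\mathcal A$ *null* if $E_\Lambda f=0$ for some finite $\Lambda$, and hence for every larger one.

**LEMMA 2.2.** *If a null function $f$ depends only on the coordinates in a box $B$, then $E_Bf=0$. On the cylinder, a box means a union of finitely many consecutive layers.*

PROOF. Let $E_\Lambda f=0$ for a box $\Lambda\supsetneq B$. Some face $\Sigma$ of $\Lambda$ is disjoint from $B$. Each $j\in\Sigma$ has a neighbor $j'$ across this face, and $j'$ has no other neighbor in $\Lambda$. As a function of $(x_{j'})_{j\in\Sigma}$, $E_\Lambda f$ is, up to a positive factor, the Laplace transform in $x_\Sigma$ of $E_{\Lambda\setminus\Sigma}f$ times a positive density. Hence $E_{\Lambda\setminus\Sigma}f=0$. Repeat until $B$ is reached. □

For $\Lambda$ contained in a cube of radius $r$, the Poincaré inequality

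$$E_\Lambda(g-E_\Lambda g)^2\le C\,E_\Lambda|\nabla_\Lambda g|^2\tag{2.3}$$

holds uniformly in the boundary values. Indeed, if $\deg V\ge4$, then $V$ is a bounded perturbation of a uniformly convex function. In the Gaussian case, the Dirichlet Laplacian of the cube is strictly negative.

Let $\chi=m^{-1}\operatorname{Var}_\pi(\sum_ix_i)$ be the susceptibility.

**PROPOSITION 2.3.** *If $\sum_iE_{B_r(i)}c_i=0$ and $\max_i\|c_i\|\le K$, then*

$$\tau(c)\ge\frac{\chi}{C(1+K^2)}.\tag{2.4}$$

PROOF. Let $f$ be $\sum_ix_i$, centered and normalized, so that $\|\nabla f\|=\chi^{-1/2}$. By the hypothesis and (2.3),

$$\Big|\int(c\cdot\nabla f)g\,d\pi\Big|=\frac1{\sqrt{m\chi}}\Big|\sum_i\int c_i\,(g-E_{B_r(i)}g)\,d\pi\Big|\le\frac{CK}{\sqrt\chi}\|\nabla g\|.$$

Apply Lemma 2.1. □

## 3. The Gaussian case.

Let $V(x)=\mu^2x^2/2$ with $0<\mu\le1$. Then $-\nabla U(x)=Dx$, where $D$ is the lattice Laplacian minus $\mu^2$, and $\tau(0)=\chi=\mu^{-2}$. The transport $c_i=x_{i+e_1}-x_{i-e_1}$ is a local drift whose conditional means do not vanish. The next theorem shows that drifts of this kind are the only exceptions.

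**THEOREM 3.1.** *For every local drift $c$ of range $r$ there are real numbers $b_j=-b_{-j}$, $j\in B_r(0)$, such that*

$$E_{B_r(i)}\Big(c_i-\sum_jb_jx_{i+j}\Big)=0\quad\text{for all }i.$$

PROOF. The function $\tilde c_i(h)=\int c_i(x+h)\,d\pi(x)$ is entire and depends only on the values of $h$ in $B_r(i)$. Testing (1.2) against $e^{-\langle Dh,x\rangle}$ gives

$$\sum_i(Dh)_i\,\tilde c_i(h)=0.\tag{3.1}$$

For $z\in(\mathbb C\setminus\{0\})^d$, let $P(z)=\mu^2+2d-\sum_{\nu=1}^d(z_\nu+z_\nu^{-1})$, and let $\Gamma=\{P=0\}$. The Laurent polynomial $P$ is irreducible. Indeed, $-z_1P=z_1^2-\beta z_1+1$, where $\beta$ is a Laurent polynomial in the other variables with at least three terms. A factorization would give $\beta=u+u^{-1}$ for a monomial $u$.

Fix $n\ge0$. Evaluate the $n$th derivative of $\tilde c_i$ at $0$ on the $n$ exponentials $j\mapsto(z^l)^{j-i}$, where $z^1,\dots,z^n\in(\mathbb C\setminus\{0\})^d$. The result is a Laurent polynomial $T_i(z^1,\dots,z^n)$. For a vector $\zeta$ of $L$th roots of unity, put $\hat T_\zeta=\sum_i\zeta^iT_i$. Polarizing the part of (3.1) of degree $n+1$ gives

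$$\sum_{l=0}^nP(z^l)\,\hat T_\zeta(z^0,\dots,z^{l-1},z^{l+1},\dots,z^n)=0,\qquad z^0=\frac{\zeta}{z^1\cdots z^n},\tag{3.2}$$

whenever $z^1,\dots,z^n$ consist of $L$th roots of unity. The exponents of each variable in (3.2) lie between $-2r$ and $2r$. Since $L>4r$, (3.2) holds identically.

On the irreducible variety $\Gamma^n$, (3.2) reads $P(z^0)\hat T_\zeta(z^1,\dots,z^n)=0$. So one of the two factors vanishes on all of $\Gamma^n$. For $n=0$ the first factor is positive.

Suppose that $n\ge1$ and that the first factor vanishes. For $w=\zeta/(z^2\cdots z^n)$, the polynomial $P(w/z)=P(z/w)$ is then divisible by $P(z)$. Comparing degrees and constant terms shows that the two are equal, so $w=1$. This can hold for all $z^2,\dots,z^n\in\Gamma$ only if $n=1$ and $\zeta=1$.

In that one case (3.2) gives $\hat T_1(z)=-\hat T_1(1/z)$. Define $b$ by $\hat T_1(z)=m\sum_jb_jz^j$, and replace $c_i$ by $c_i-\sum_jb_jx_{i+j}$. Now all the $\hat T_\zeta$, hence all the $T_i$, vanish on $\Gamma^n$. So $\tilde c_i$ vanishes on the span of the exponentials with $z\in\Gamma$.

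A Laurent polynomial supported in $B_r(0)$ and vanishing on $\Gamma$ is $P$ times one supported in $B_{r-1}(0)$. By duality, the span just mentioned, restricted to $B_r(i)$, contains every $h$ with $Dh=0$ on $B_{r-1}(i)$. Therefore $\int c_ie^{\langle y,x\rangle}d\pi=0$ for all $y$ vanishing on $B_{r-1}(i)$. This gives $E_{B_{r-1}(i)}c_i=0$, and the assertion follows. □

**THEOREM 3.2.** *Every local drift of range $r$ with $\max_i\|c_i\|\le K$ satisfies $\tau(c)\ge\mu^{-2}/(C(1+K^2))$. If $K\le1/\mu$, some linear drift of range $2$ with $\max_i\|c_i\|\le K$ satisfies $\tau(c)\le C\mu^{-2}/(1+K^2)$.*

PROOF. By Theorem 3.1, $\sum_iE_{B_r(i)}c_i$ is a translation invariant linear function, hence a multiple of $\sum_ix_i$. Since $b$ is odd, this function changes sign under the reflection $i\mapsto-i$. So it is zero, and Proposition 2.3 gives the lower bound.

For the upper bound, take $c=\kappa SDx$ with $\kappa=K/\sqrt{4d+1}$ and

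$$(Sx)_i=\tfrac12(-1)^{i_1}(x_{i+e_1}+x_{i-e_1}).$$

The matrix $S$ is skew symmetric with norm at most $1$. Hence $c$ is a local drift and $\|c_i\|\le K$.

For an Ornstein–Uhlenbeck process, the norm of $P_t$ on mean zero functions equals the norm of the mean flow in the coordinates $y=(-D)^{1/2}x$. This flow couples only the Fourier modes $\xi$ and $\xi+\pi e_1$, where we may take $\cos\xi_1\ge0$:

$$\dot y_1=-\alpha y_1+\omega y_2,\qquad\dot y_2=-\omega y_1-\alpha'y_2.$$

Here $\alpha=P(e^{i\xi})\ge\mu^2$, $\alpha'=\alpha+4\cos\xi_1\in[2,4d+1]$ and $\omega=\kappa\cos\xi_1\sqrt{\alpha\alpha'}$.

If $\alpha\ge1$, then $|y|$ decays at rate at least $1$. Otherwise $\cos\xi_1>1/2$, so $\omega^2\ge\kappa^2\mu^2/2$. Put $\eta=\varepsilon\omega/(1+\omega^2)$. For a small $\varepsilon$ depending only on $d$, the form $|y|^2+2\eta\operatorname{Re}\bar y_1y_2$ is comparable to $|y|^2$. Its derivative is at most $-(2\alpha+\eta\omega)|y_1|^2-2|y_2|^2$. In both cases $|y(t)|\le Ce^{-\theta\mu^2(1+K^2)t}|y(0)|$. □

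## 4. The non-Gaussian case.

Now let $\deg V=p+1\ge4$. Put $F(x)=V'(x)+2dx$, so that $\partial_iU=F(x_i)-\sum_{j\sim i}x_j$. We write $E_{[s,t]}$ for $E_\Lambda$ when $\Lambda$ consists of the layers from $s$ to $t$.

**THEOREM 4.1.** *Let $c$ be a local drift of range $r$.*

(i) *$E_{B_r(i)}c_i=0$ for every $i$. In particular, (2.4) holds with $K=\max_i\|c_i\|$.*

(ii) *If $f$ is a polynomial in the coordinates of layer $s$, then $E_{[s-r,s+r]}(c\cdot\nabla f)=0$.*

The idea is to regard the first coordinate as time. Modulo null functions, the fields then generate a Weyl algebra, and $c$ defines a derivation of it. Finite speed of propagation forces this derivation to be polynomial. The growth of degrees under the field equation then forces it to vanish.

Extend $c$ periodically to $\mathbb Z\times H$, where $H$ is $\mathbb Z^{d-1}$ or $(\mathbb Z/L\mathbb Z)^{d-1}$. Write sites as $(t,n)$, and put $q_i=\partial_i^*c_i$. Condition (1.2) survives in the form of the finite sums

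$$\sum_i\partial_jq_i=0\quad\text{for every }j.\tag{4.1}$$

Let $\mathcal W$ be the real Weyl algebra with generators $X_{0,n},X_{1,n}$. Its relations are $[X_{0,n},X_{1,n}]=1$, with all other pairs of generators commuting. Define $X_i$ at the remaining sites by the field equation

$$\sum_{j\sim i}X_j=F(X_i).\tag{4.2}$$

This equation expresses $X_{t+1,\cdot}+X_{t-1,\cdot}$ as a gradient in the variables $X_{t,\cdot}$. Hence any two consecutive layers $t,t+1$ satisfy the same relations and generate $\mathcal W$. We call them *frame* $t$. When $X_{t,n}$ is written in a frame $l$ layers away, only positions within graph distance $l$ of $n$ occur.

Let $M$ be the quotient of $\mathcal A$ by the null functions, and let $[f]$ be the class of $f$.

**LEMMA 4.2.** *$M$ is a $\mathcal W$-bimodule with the following properties.*

(a) *$w[1]=[1]w$ for all $w\in\mathcal W$. If $f$ is a polynomial in the coordinates of one layer, then $f(X)[1]=[f]$.*

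(b) *$X_{t,n}$ commutes with $[f]$ if $f$ does not depend on any $x_{t',n'}$ with $|n'-n|_1\le|t'-t|$.*

(c) *The map $c\cdot\nabla$ acts on $M$, and $\delta(w)=c\cdot\nabla(w[1])$ is a derivation from $\mathcal W$ to $M$ with $\delta(X_i)=[c_i]$.*

PROOF. On functions of the layers up to $t$, define a representation $A_t$ of $\mathcal W$ by

$$A_t(X_{t,n})=x_{t,n},\qquad A_t(X_{t-1,n})=x_{t-1,n}+\partial_{t,n}.$$

By (2.2), it preserves the functions that are annihilated by some $E_\Lambda$ with $\Lambda$ in the layers below $t$. For $f$ depending only on the layers up to $t$, equation (4.2) gives

$$A_{t+1}(X_{t,n})f=A_t(X_{t,n})f,\qquad A_{t+1}(X_{t-1,n})f=A_t(X_{t-1,n})f+\partial_{t,n}^*f.$$

Also, $\partial_{t,n}^*$ commutes with $x_{t+1,n'}$ and with $x_{t,n'}+\partial_{t+1,n'}$, hence with all of $A_{t+1}(\mathcal W)$. By induction on the length of a word $w$ in frame $t-1$,

$$A_{t+1}(w)f-A_t(w)f\in\sum_n\partial_{t,n}^*\mathcal A,\tag{4.3}$$

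where $n$ runs over the positions occurring in $w$. So $w[f]=[A_t(w)f]$, for $t$ large, is a well-defined left action.

Symmetrically, for $s$ very negative, the operators $x_{s,n}$ and $x_{s+1,n}+\partial_{s,n}$ define a right action of $X_{s,n}$ and $X_{s+1,n}$. The two actions involve disjoint variables, so they commute. Both send $[1]$ to $[x_i]$ under $X_i$, and (a) follows.

For $t$ large we have $w[f]=[Pf]$, where $P=A_t(w)1$ is a polynomial in the layers $t-1$ and $t$. Take $w=X_j$. By (4.3), $P-x_j$ is a sum of terms $\partial_l^*g$ with $l$ in the forward half of the cone in (b). Since $f$ does not depend on $x_l$, the function $f\partial_l^*g=\partial_l^*(fg)$ is null. Thus $X_j[f]=[x_jf]$, and likewise $[f]X_j=[x_jf]$. This proves (b).

Suppose that $E_\Lambda f=0$. For $\Lambda'$ large,

$$E_{\Lambda'}(c\cdot\nabla f)=E_{\Lambda'}\Big(f\sum_{i\in\Lambda'}q_i\Big)=0,$$

because by (4.1) the sum does not depend on $x_\Lambda$. So $c\cdot\nabla$ acts on $M$.

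Finally, represent $w[1]$ by a polynomial $P$ in two very late layers, and $[1]w'$ by a polynomial $P'$ in two very early layers, as above. Then $ww'[1]=[PP']$, and

$$\delta(ww')=[P\,c\cdot\nabla P']+[P'\,c\cdot\nabla P]=w\,\delta(w')+\delta(w)\,w'.\qquad\square$$

In the next three lemmas $H=\mathbb Z^{d-1}$. We use the coordinates $u=i_2+i_1$, $v=i_2-i_1$ and $e=(i_3,\dots,i_d)$, and we suppress $e$ when it is fixed. Equation (4.2) becomes

$$X_{u+1,v+1}+X_{u+1,v-1}+X_{u-1,v+1}+X_{u-1,v-1}=Y_{u,v},\tag{4.4}$$

where $Y_{u,v,e}=F(X_{u,v,e})-\sum_{e'\sim e}X_{u,v,e'}$.

Write $\Delta u,\Delta v$ for the coordinates of $j-i$. By the finite propagation noted after (4.2),

$$[X_i,X_j]=0\quad\text{if }\Delta u\,\Delta v\ge0.\tag{4.5}$$

Commuting $X_i$ with (4.4), centered on the line $\Delta u=0$, gives by induction

$$[X_{u,v,e},X_{u+1,v-1-2l,e'}]=(-1)^l\,1_{\{e=e'\}},\qquad l\ge0.\tag{4.6}$$

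Doing the same on the line $\Delta u=1$ gives

$$[X_{u-1,v_2},X_{u+1,v_1}]=\pm\sum_{v_1<v<v_2}F'(X_{u,v}),\qquad v_1<v_2.\tag{4.7}$$

Sums over $v$ are always restricted to the appropriate parity.

**LEMMA 4.3.** *For every bounded interval $I$, the elements $X_{u,v,e}$ with $v\notin I$ generate $\mathcal W$.*

PROOF. Let $\mathcal C$ be the unital algebra they generate. Fix $e$, and put $\tilde X_{u,v}=(-1)^{\lfloor v/2\rfloor}X_{u,v}$. By (4.5) and (4.6),

$$[\tilde X_{u,v},\tilde X_{u+1,v'}]=\pm1_{\{v'<v\}},$$

with a sign depending only on $u$.

By (4.7), $\sum_{v\in I}F'(X_{u,v})\in\mathcal C$. If $v_2$ lies above $I$, commutation with $\tilde X_{u-1,v_2}$ acts on this sum as $\pm\sum_{v\in I}\partial/\partial\tilde X_{u,v}$. Since $F'$ has even degree $p-1$, applying it $p-3$ times shows that $\mathcal C$ contains an element

$$G_u=\sum_{v\in I}\big(\tilde X_{u,v}^2+\beta_v\tilde X_{u,v}\big).$$

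One more application gives $\sum_{v\in I}\tilde X_{u,v}\in\mathcal C$.

Suppose that $\sum_{v\in I}\phi(v)\tilde X_{u+1,v}\in\mathcal C$ for a polynomial $\phi$. Its commutator with $G_u$ is a constant plus $\pm2\sum_{v\in I}\phi_1(v)\tilde X_{u,v}$. Here $\phi_1(v)=\sum_{v'\in I,\,v'<v}\phi(v')$ is a polynomial of one degree higher. By induction, $\sum_{v\in I}\phi(v)\tilde X_{u,v}\in\mathcal C$ for all $u$ and all polynomials $\phi$. Interpolation gives each $X_{u,v}$. □

Let $Z$ be the set of elements of $M$ that commute with $\mathcal W$. Fix a frame and write elements of $\mathcal W$ in normal order. Commutation with a generator then acts, up to sign, as the partial derivative in the conjugate generator. Differentiating down from a monomial of top degree shows that the sub-bimodule $\mathcal WZ$ is isomorphic to $\mathcal W\otimes Z$.

**LEMMA 4.4.** *$\delta(\mathcal W)\subset\mathcal WZ$.*

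PROOF. We first show that $\bar M=M/\mathcal WZ$ has no nonzero central element. Let $\alpha\in M$ have all its commutators with the generators of a frame in $\mathcal WZ$. By Lemma 4.2(b), only finitely many of them are nonzero. By the Jacobi identity they are the components of a closed polynomial $1$-form with values in $Z$. This form has a primitive $\alpha'\in\mathcal WZ$. Then $\alpha-\alpha'\in Z$, so $\alpha\in\mathcal WZ$.

We now work in $\bar M$. Put $\gamma_i=\delta(X_i)$ and $\Gamma(i,j)=[\gamma_i,X_j]$. By Lemma 4.2(b), with $R=2r$,

$$\Gamma(i,j)=0\quad\text{if }\Delta u,\Delta v>R\ \text{ or }\ \Delta u,\Delta v<-R.\tag{4.8}$$

Let $l\ge-1$, and suppose that $\Gamma(i,j)=0$ whenever $\Delta u>R$ and $\Delta v>l$. This is true for $l=R$. Take a pair $i,j$ with $\Delta u>R$ and $\Delta v=l$. Translations below are written in the coordinates $(u,v)$.

Commute $\gamma_i$ with (4.4) centered at $j+(1,1)$. This gives

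$$\Gamma(i,j)=-\Gamma(i,j+(2,0)).$$

Next apply $\delta$ to (4.4) centered at $i-(1,1)$, and commute with $X_j$. For each site $i'$ occurring in $Y_{i-(1,1)}$, the element $X_j$ commutes with $\gamma_{i'}$ by hypothesis. It commutes with $X_{i'}$ by (4.5), since $l+1\ge0$. So it commutes with $\delta(Y_{i-(1,1)})$, and we obtain

$$\Gamma(i,j)=-\Gamma(i-(2,0),j).$$

Thus, up to sign, $\alpha=\Gamma(i,j)$ is unchanged when $i$ and $j$ slide in the $u$ direction, subject to $\Delta u>R$.

Let $j'$ be a site whose $v$ coordinate exceeds those of $i$ and $j$ by more than $R$. Slide $i$ and $j$ until their $u$ coordinates are far below that of $j'$. By (4.5) and (4.8), $X_{j'}$ commutes with $\gamma_i$ and $X_j$, hence with $\alpha$. If the $v$ coordinate of $j'$ is more than $R$ below those of $i$ and $j$, slide in the other direction. By Lemma 4.3, $\alpha$ is central, so $\alpha=0$.

By induction, $\Gamma(i,j)=0$ for $\Delta u>R$ and $\Delta v\ge-1$. The lattice reflections preserve (4.2) and the commutation relations up to sign, so the same argument applies with $u$ and $v$ exchanged. Equation (4.4), centered at $j+(1,1)$, expresses $X_j$ through sites with larger $u+v$. Downward induction on $\Delta u+\Delta v$ therefore gives $\Gamma(i,j)=0$ whenever $\Delta u,\Delta v\ge-1$. By reflection the same holds whenever $\Delta u,\Delta v\le1$.

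These two regions contain the layer of $i$ and the next layer. So $\gamma_i$ is central in $\bar M$, and hence zero. □

The last step is a degree estimate of the kind familiar for Hénon maps [Friedland and Milnor (1989)].

**LEMMA 4.5.** *Let $\delta':\mathcal W\to\mathcal W$ be a derivation. Suppose that its values on the generators of frame $t$, written in frame $t$, have degrees bounded uniformly over all generators and all $t$. Then $\delta'=0$.*

PROOF. Applying $\delta'$ to the commutation relations shows that its values on frame $t$ form a closed $1$-form. So $\delta'=[Q_t,\cdot\,]$ for a unique formal sum $Q_t$ of nonconstant normally ordered monomials in frame $t$, in which each generator occurs in only finitely many monomials. The degrees of the $Q_t$ are uniformly bounded. By uniqueness, $Q_{t-1}$ is obtained from $Q_t$ by substituting (4.2), reordering and dropping constants.

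Suppose that $\delta'\ne0$. Give $\xi_n=X_{t,n}$ weight $1$, and give $\eta_n=X_{t+1,n}$ and $\zeta_n=X_{t-1,n}$ weight $p$. In top weight the variables commute, and (4.2) reads $\eta_n+\zeta_n=\kappa\xi_n^p$, where $\kappa$ is the leading coefficient of $F$. Hence $Q_t(\xi,\eta)$ and $Q_{t-1}(\zeta,\xi)$ have the same top weight $w_t\ge1$, and their top parts correspond under this substitution.

The substitution preserves the weight carried by each position $n$. Fix a distribution of weight among the positions that occurs in the top part. The corresponding component is a polynomial in finitely many variables. Write it uniquely as a combination of monomials $\xi^\alpha\eta^\beta\zeta^{\beta'}$ with all $\alpha_n<p$. Let $b$ be the least value of $|\beta|$ that occurs, and $b'$ the least value of $|\beta'|$. Then

$$p(b+b')\le w_t.$$

Substitute $\zeta=\kappa\xi^p-\eta$. The terms with $|\beta|=b$ produce the distinct monomials $\xi^{\alpha+p\beta'}\eta^\beta$, which cannot cancel. So $Q_t$ contains a monomial of degree $b$ in $\eta$ and degree $w_t-pb$ in $\xi$.

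Now $w_{t+1}$ is the top weight of $Q_t$ when $\eta$ has weight $1$ and $\xi$ has weight $p$. Thus $w_{t+1}\ge p(w_t-pb)+b$. Symmetrically, $w_{t-1}\ge p(w_t-pb')+b'$. Adding,

$$w_{t+1}+w_{t-1}\ge2pw_t-(p^2-1)(b+b')\ge(p+p^{-1})\,w_t .$$

Since $p+p^{-1}>2$, no bounded positive sequence satisfies this. □

PROOF OF THEOREM 4.1. On $\mathbb Z^d$, Lemma 4.4 shows that $\delta$ takes values in $\mathcal W\otimes Z$. Since $c$ is periodic, the degrees of its values are bounded as in Lemma 4.5. Composing with an arbitrary linear functional on $Z$ and applying that lemma gives $\delta=0$. So each $c_i$ is null, and Lemma 2.2 gives (i), which is a local statement.

By (i), $\delta(X_i)=0$ on the cylinder as well, so $\delta=0$ there. By Lemma 4.2(a), $c\cdot\nabla f$ is null for $f$ as in (ii). Apply Lemma 2.2 again. □

## 5. The optimal rate.

Let $V(x)=\gamma x^4+ax^2$ with $\gamma>0$, and let $a_c=\inf\{a:\sup_L\chi<\infty\}$. We write $\langle\cdot\rangle$ for expectation.

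**THEOREM 5.1.** *Suppose that $d=2$ or $a\ge a_c$. Then (1.5) holds for every local drift of range $r$ that satisfies (1.4).*

We shall cut the torus into slabs. Theorem 4.1 shows that the flux through each cut has constant conditional mean. Slabs mix rapidly even when the torus is critical, and this lets us localize the flux.

Besides the Griffiths and FKG inequalities, we use two known facts.

*Fact* 1. In a ferromagnetic $\varphi^4$ model on a finite graph, $\operatorname{Cov}(x_i,x_j)$ in an arbitrary external field lies between $0$ and its value in zero field [Ding, Song and Sun (2023); Bauerschmidt and Dagallier (2024), Proposition 2.4].

*Fact* 2. If $a>a_c$, then $\langle x_ix_j\rangle$ decays exponentially, uniformly in $L$. If $a=a_c$, there is a site $u$ with $|u|_\infty=\lfloor L/4\rfloor$ and $\langle x_0x_u\rangle\ge\theta L^{1-d}$. Both are standard consequences of the Simon–Lieb inequality [Brydges, Fröhlich and Spencer (1982)].

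To control large values of the field, put

$$\Psi=\sum_{i\in\mathbb T}\cosh x_i,\qquad\rho=\log(2\Psi).$$

Then $\rho\ge\max(|x|_\infty,\log m)$, and $\rho$ does not increase when coordinates are set to zero.

For fixed $L$, the operator $\mathcal L_0$ has discrete spectrum and is hypercontractive. So there is a smooth $f\in L^4(\pi)$ with mean zero, $\|f\|=1$ and $\mathcal L_0f=-\lambda f$. We fix this $f$.

**LEMMA 5.2.** *We have $\langle\cosh x_i\rangle\le C$. For all $\Lambda$, $E_\Lambda\Psi\le C\Psi$, and hence $E_\Lambda\rho^l\le C_l\rho^l$ for each $l$. Moreover,*

$$\int\Psi\,(f^2+|\nabla f|^2)\,d\pi\le Cm.$$

PROOF. By convexity, $(x_j-x_i)\sinh x_i\le\cosh x_j-\cosh x_i$. Hence for every $A>0$,

$$-\sum_{i\in\Lambda}\partial_i^*\partial_i\Psi\le\sum_{i\in\Lambda}(C_A-A\cosh x_i)+2d\sum_{j\notin\Lambda}\cosh x_j.\tag{5.1}$$

Applying $E_\Lambda$, and using $\Psi\ge m$, gives the first assertions.

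Next, $1=\langle x_i\partial_iU\rangle\le C\|x_i\|$, so $\lambda\le\|x_i\|^{-2}\le C$. Integrate $\mathcal L_0f^2=2|\nabla f|^2-2\lambda f^2$ against $\Psi\pi$. Cutoffs justify the integration by parts, because $f\in L^4(\pi)$. Then use (5.1) with $\Lambda=\mathbb T$ and $A\geq 2\lambda+1$. □

**PROPOSITION 5.3.** *Suppose that $d=2$ or $a\ge a_c$. Let $\Lambda$ lie within $8r$ consecutive layers. Then, uniformly in the boundary values,*

$$0\le\operatorname{Cov}_\Lambda(x_i,x_j)\le Ce^{-\theta|i-j|},\tag{5.2}$$

*and (2.3) holds.*

PROOF. By Fact 1 and the Griffiths inequalities, it suffices for (5.2) to treat a full slab $S$ of $8r$ layers with zero boundary values. If $d=2$, the slab is one-dimensional. Its transfer operator is compact and has a positive kernel, and (5.2) follows.

For $a\ge a_c$ we use a differential inequality in the manner of Aizenman and Grimmett (1991). Consider the torus with site-dependent coefficients $a_i\in[a_c-1,a_c+2]$. Its two-point functions are bounded, by Lemma 5.2 and the Griffiths inequalities. Fix $G=x_ux_v$ and write $\mathsf C(h)=\operatorname{Cov}(G,h)$, which is nonnegative on monomials. For any four sites, labeled $1,\dots,4$, we claim that

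$$\mathsf C(x_1x_2x_3x_4)\le2\sum_{i<j}\langle x_{i'}x_{j'}\rangle\,\mathsf C(x_ix_j),\tag{5.3}$$

where $i',j'$ are the two remaining labels.

By the approximation of Simon and Griffiths (1973) and multilinearity, it is enough to prove (5.3) for Ising spins. We may assume that the six sites are distinct, by attaching copies with strong bonds. By the switching lemma [Aizenman (1982)], the left side is the normalized weight of the pairs of currents with sources $\{u,v,1,2,3,4\}$ and $\emptyset$ whose sum does not connect $u$ to $v$.

The clusters of $u$ and of $v$ each contain an odd number of the four labeled sites. So one of them, say that of $u$, contains exactly one, say $i$. Condition on this cluster. Its complement contributes a four-point function. By the inequalities of Lebowitz (1974) and Griffiths, this is at most $\sum_{j\ne i}\langle x_vx_j\rangle'\langle x_{i'}x_{j'}\rangle$, where $\langle\cdot\rangle'$ refers to the complement. Summing again over the cluster gives the part of $\mathsf C(x_ix_j)$ in which $u$ is connected to $i$. The sum over $i,j$ and over the choice of $u$ or $v$ gives (5.3).

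Integration by parts gives $\mathsf C(x_l\partial_iU)=\langle x_l\partial_iG\rangle\ge0$ for any site $l$. With (5.3), this yields

$$\sum_{j\sim i}\mathsf C(x_lx_j)\le4\gamma\,\mathsf C(x_lx_i^3)+2(a_i+d)\,\mathsf C(x_lx_i)\le C\big(\mathsf C(x_lx_i)+\mathsf C(x_i^2)\big).$$

Taking first $l=i$ and then $l=j$ shows that $\mathsf C(x_j^2)\le C\,\mathsf C(x_i^2)$ for neighbors $i,j$. So there is $\varepsilon\in(0,1)$, independent of $L$, with

$$\varepsilon\sum_{i\in S}\mathsf C(x_i^2)\le\sum_{i\notin S}\mathsf C(x_i^2).$$

For $0\le s\le1$, put $a_i=a_c+\varepsilon/2-\varepsilon s$ on $S$ and $a_i=a_c+\varepsilon/2+s$ off $S$. Then $\langle G\rangle$ is nonincreasing in $s$. At $s=0$ it decays exponentially by Fact 2. At $s=1$ it dominates the two-point function of the slab for every $a\ge a_c$. This proves (5.2).

For (2.3) we use stochastic localization [Eldan (2013)]. Let $x$ have the conditional law in $\Lambda$. Condition further on $tx+W(t)$, where $W$ is an independent Brownian motion. This adds an external field and a term $t|x|^2/2$ to the energy. So by the same comparison, the covariance matrix of the conditioned law has norm at most $C$. Therefore

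$$\frac d{dt}\mathbb E\operatorname{Var}_tg=-\mathbb E|\operatorname{Cov}_t(g,x)|^2\ge-C\,\mathbb E\operatorname{Var}_tg.$$

At $t=1+2|a|$ the energy has Hessian at least the identity, so $\operatorname{Var}_tg$ is at most the mean of $|\nabla_\Lambda g|^2$. This gives (2.3). □

From now on the hypotheses of Theorem 5.1 are in force, and $\ell\ge2r$ is an integer to be chosen. Call a function *moderate* if it is bounded by $CK\rho^C$. Call it *negligible* if it is bounded by $CKm^Ce^{-\theta\ell}\rho^C$. By Lemma 5.2, both classes are preserved by every $E_\Lambda$. They are also preserved when coordinates are set to zero.

**LEMMA 5.4.** *Let $\Lambda\subset\Lambda'$ lie within $8r$ consecutive layers. Let $h$ be a continuous moderate function that depends only on sites at distance at least $\ell$ from $\Lambda'\setminus\Lambda$. Then $E_\Lambda h-E_{\Lambda'}h$ is negligible.*

PROOF. Let $\Sigma$ be the set of sites of $\Lambda$ on which $h$ depends, and put $h'=E_\Sigma h$. As a function of $x_\Lambda$, $h'$ depends only on neighbors of $\Sigma$. By (2.2), its derivatives in these variables are moderate. For $j\in\Lambda'\setminus\Lambda$, (2.2) also shows that $\partial_jE_\Lambda h$ is a sum of terms $\operatorname{Cov}_\Lambda(h',x_i)$ with $i\sim j$.

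Fix the configuration, and let $\rho$ be its value. Truncate the arguments $x_\Lambda$ of $h'$ at $\pm(\rho+\ell)$. By Lemma 5.2 this changes $h'$ with conditional probability at most $Ce^{-\ell}$, so it changes the covariance negligibly.

The truncated function $h''$ has Lipschitz constant $A=CK(\rho+\ell)^C$ in each variable on which it depends. Summing over those variables, both functions $A\sum_lx_l\pm h''$ are increasing. The FKG inequality gives

$$|\operatorname{Cov}_\Lambda(h'',x_i)|\le A\sum_l\operatorname{Cov}_\Lambda(x_l,x_i),$$

which is negligible by (5.2).

Thus $\partial_jE_\Lambda h$ is negligible for all $j\in\Lambda'\setminus\Lambda$. Integrate along a segment in the variables of $\Lambda'\setminus\Lambda$, and average one endpoint with $E_{\Lambda'}$. □

We next construct the flux. Order the sites of $\mathbb T$. The $j$th *increment* of a function $h$ is $h(x_{\le j},0)-h(x_{<j},0)$. The increments sum to $h-h(0)$.

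Let $q_{ij}$ be the $j$th increment of $q_i=\partial_i^*c_i$, and put $J_{ij}=q_{ij}-q_{ji}$. By (1.2), $\sum_jq_{ji}=0$. Hence

$$J_{ij}=-J_{ji},\qquad\sum_jJ_{ij}=q_i-q_i(0).\tag{5.4}$$

Each $J_{ij}$ is moderate, depends only on $B_r(i)\cup B_r(j)$, and vanishes unless $j\in B_r(i)$.

Let $Q_s$ be the sum of the $J_{ij}$ with $i$ in the layers $(s-r,s]$ and $j$ in the layers $(s,s+r]$. It depends only on the *wall* $W_s$ formed by the layers $(s-2r,s+2r]$.

**LEMMA 5.5.** *$E_{W_s}Q_s$ is constant.*

PROOF. Put $\sigma=s+2r+1$ and $s'=s+4r+1$, so that layer $\sigma$ separates $W_s$ from $W_{s'}$. By (5.4), the sum of the $q_i$ over the layers $(s,s']$ is $Q_{s'}-Q_s$ plus a constant.

Let $\phi$ be a polynomial in layer $\sigma$. Let $\psi$ be a polynomial in the coordinates outside that layer and the two walls. The integral of the sum against $\phi\psi\,\pi$ equals $\int\psi\,c\cdot\nabla\phi\,d\pi$, which vanishes by Theorem 4.1(ii). Since polynomials are dense, $E_{W_{s'}}Q_{s'}-E_{W_s}Q_s$ is constant.

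Each of these two terms depends only on the two layers bordering its wall, and they share only layer $\sigma$. So each depends only on layer $\sigma$. As $s$ is arbitrary, $E_{W_s}Q_s$ depends only on its upper bordering layer, and also only on its lower one. □

PROOF OF THEOREM 5.1. Fix $g\in H^1(\pi)$. By an *error at* $i$ we mean a number bounded by

$$CK\ell^C\,\|\nabla_Bf\|\,\|\nabla_Bg\|+CKm^Ce^{-\theta\ell}\|g\|,\qquad B=B_{20\ell}(i).$$

We write $\approx$ for equality up to a sum with at most $C\ell^d$ errors at each site. By the Cauchy–Schwarz inequality, such a sum is bounded by

$$CK\ell^C\|\nabla f\|\,\|\nabla g\|+CKm^Ce^{-\theta\ell}\|g\|.\tag{5.5}$$

We shall show that $\int(c\cdot\nabla f)g\,d\pi\approx0$.

*Step* 1. Define

$$\Phi_\Lambda(h)=\int h\,(f-E_\Lambda f)\,E_\Lambda g\,d\pi=\int(h-E_\Lambda h)\,f\,E_\Lambda g\,d\pi.$$

This vanishes if $h$ does not depend on $x_\Lambda$. By Lemma 5.2, $\int\Psi(E_\Lambda f)^2d\pi\le\int(E_\Lambda\Psi)f^2d\pi\le Cm$. So $\Phi_\Lambda(h)$ is an error when $h$ is negligible. Splitting according to whether $\rho\le\ell$, we also get, for $\phi=f-E_\Lambda f$ and for $\phi=\partial_if$,

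$$\|\rho^l\phi\|\le\ell^l\|\phi\|+C_l\sqrt m\,e^{-\ell/4}.\tag{5.6}$$

For $\Lambda\subset\Lambda'$, the second formula for $\Phi$ gives

$$\Phi_\Lambda(h)+\Phi_{\Lambda'}(E_\Lambda h)-\Phi_{\Lambda'}(h)=\int h\,(f-E_\Lambda f)(E_\Lambda g-E_{\Lambda'}g)\,d\pi.\tag{5.7}$$

Suppose that $h$ is moderate and that $\Lambda'\subset B_{20\ell}(i)$ lies within $8r$ consecutive layers. Then the right side is an error at $i$, by (5.6) and Proposition 5.3.

For a slab $S$ of at most $8r$ layers, write $S(i)=S\cap B_{7\ell}(i)$. If $j\in B_{3\ell}(i)$ and a moderate $h$ depends only on $B_{6\ell}(i)\cap B_{6\ell}(j)$, then

$$\Phi_{S(i)}(h)\approx\Phi_{S(j)}(h).\tag{5.8}$$

To see this, apply (5.7) with $\Lambda'=S(i)\cup S(j)$ and with $\Lambda=S(i)$ or $S(j)$. The middle term equals $\Phi_{\Lambda'}(E_\Lambda h-E_{\Lambda'}h)$, which is an error by Lemma 5.4.

*Step* 2. Divide the torus into blocks of between $2r$ and $4r$ consecutive layers. For a block $I$, let $S_I$ be $I$ enlarged by $2r$ layers on each side. It contains the walls at both ends of $I$.

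For $i\in I$ and $\Lambda=S_I(i)$, integration by parts in $x_i$ gives

$$\int c_i\,\partial_if\,g\,d\pi=\Phi_\Lambda(q_i)+\int c_i\,\partial_if\,(g-E_\Lambda g)\,d\pi.$$

The last term is an error at $i$. By (5.4),

$$\int(c\cdot\nabla f)g\,d\pi\approx\sum_I\sum_{i\in I}\sum_j\Phi_{S_I(i)}(J_{ij}).$$

By (5.8) and antisymmetry, the terms with $i$ and $j$ in the same block cancel up to errors.

Consider two adjacent blocks $I,I'$ that meet between the layers $s$ and $s+1$. For $i\in I$ near this cut, let $u_i=\sum_{j\in I'}J_{ij}$, so that $\sum_iu_i=Q_s$. By (5.8), the terms crossing the cut contribute, up to errors,

$$\sum_i\Phi_{S_I(i)}(u_i)-\sum_i\Phi_{S_{I'}(i)}(u_i).\tag{5.9}$$

*Step* 3. Let $S$ be either $S_I$ or $S_{I'}$. Put $\Lambda_i=W_s\cap B_{2\ell}(i)$ and $h_i=E_{\Lambda_i}u_i$. By (5.7),

$$\sum_i\Phi_{S(i)}(u_i)\approx\sum_i\Phi_{\Lambda_i}(u_i)+\sum_i\Phi_{S(i)}(h_i).$$

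The first sum on the right does not depend on the choice of $S$, so it cancels in (5.9).

By Lemmas 5.4 and 5.5, $\sum_ih_i$ is a constant plus a negligible function. Let $h_{ij}$ be the $j$th increment of $h_i$. It is moderate, depends only on $B_{3\ell}(i)$, and vanishes unless $j\in B_{3\ell}(i)$. Also, $\sum_ih_{ij}$ is the $j$th increment of $\sum_ih_i$, so it is negligible. By (5.8),

$$\sum_i\Phi_{S(i)}(h_i)=\sum_{i,j}\Phi_{S(i)}(h_{ij})\approx\sum_j\Phi_{S(j)}\Big(\sum_ih_{ij}\Big)\approx0.$$

Only sites within distance $3\ell$ of the cut receive errors here. After summing over the cuts, each site has received at most $C\ell^d$ errors, since each error is indexed by a pair of sites at distance at most $3\ell$. Hence $|\int(c\cdot\nabla f)g\,d\pi|$ is bounded by (5.5).

*Step* 4. Choose $\ell$ to be a large multiple of $\log(L+\tau(0))$, so that the second term of (5.5) is at most $K\lambda\|g\|$. Since $\|\nabla f\|^2=\lambda$, Lemma 2.1 gives

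$$1-e^{-1}\le(1+CK\ell^C)\sqrt{\lambda\tau(c)}+K\lambda\tau(c).$$

As $\lambda=1/\tau(0)$, this is the lower bound in (1.5). The upper bound was noted after (2.1). □

**COROLLARY 5.6.** *Let $d\ge2$ and $a=a_c$. Every local drift of range $r$ that satisfies (1.4) has*

$$\tau(c)\ge\frac{L^2}{C(1+K^2)\log^CL}.$$

*If $r$, $k$ and $K$ are fixed as $L\to\infty$, then $\log\tau(c)/\log\tau(0)\to1$, uniformly in $c$.*

PROOF. By Theorem 5.1, it suffices to show that $\tau(0)\ge\theta L^2/\log^2L$. We adapt the argument of Gosset and Huang (2016) and Masaoka, Soejima and Watanabe (2024).

Let $E_e$ and $E_o$ integrate out the even and the odd sites. Let $g=E_og$ have mean zero, and put $h=E_eg$. Given the odd coordinates, the even ones are independent, with bounded variances by (2.3). So (2.2) and Bessel's inequality give $\|\nabla h\|^2\le C\|g-h\|^2$. Hence

$$\|h\|^2\le C\tau(0)\big(\|g\|^2-\|h\|^2\big).$$

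Thus on mean zero functions, $R=E_oE_eE_o$ has spectrum in $[0,1-\eta]$, where $\eta=1/(1+C\tau(0))$.

Each of $E_e,E_o$ enlarges the set on which a function depends by at most one lattice step. For the site $u$ of Fact 2, it follows that $\langle x_uR^lx_0\rangle=\langle x_ux_0\rangle$ whenever $2l+1\le\lfloor L/4\rfloor$. Take a Chebyshev polynomial in $R$ of the largest such degree, normalized to equal $1$ at $1$. This gives

$$\theta L^{1-d}\le\langle x_0x_u\rangle\le Ce^{-\theta L\sqrt\eta},$$

which proves the claim. □

**REMARK 5.1.** The lower bound in (1.5) persists if independent standard Gaussian variables $y_i$ are attached to the sites, each with its own unit Ornstein–Uhlenbeck dynamics. The drift may then be any local drift in $(x,y)$ that preserves the product law and satisfies (1.4) with $|x_j|+|y_j|$ in place of $|x_j|$.

Indeed, let $\bar c_i$ be the average over $y$ of the $x_i$ component $c_i$. Then $\bar c$ satisfies (1.2) and (1.4), with $CK$ in place of $K$, so the proof above applies to it. In the remaining terms $\int(c_i-\bar c_i)\,\partial_if\,g$, we may subtract from $g$ its average over the $y_j$ with $j\in B_r(i)$. The Gaussian Poincaré inequality and (5.6) then bound their sum by (5.5).
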